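# Fast Normal Matrices that Generate the Same Krylov Residual Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenbaum and Strakoš showed that the GMRES residuals of any nonsingular matrix $A$ and vector $v$ are also produced by a unitary matrix, and they proposed to analyze $A$ through the eigenvalues of such equivalent normal matrices. We ask how much is lost in this way when the normal matrix is chosen as well as possible. Let $m(A)$ be the least number of GMRES steps that halves every initial residual. It is shown that, for every nonsingular $A$ and every $v\neq 0$, there is a normal matrix $B$ that generates the same Krylov residual spaces and satisfies $m(B)\le 25\,m(A)$. It is a shifted unitary matrix, and its eigenvalues lie on a circular arc that depends only on $m(A)$.

The shift is essential. There is always an equivalent unitary matrix with $m(U)\le 25\,m(A)^2$. But for every large $m$ there are $A$ and $v$, with $m(A)\le m$, for which every equivalent unitary matrix has $m(U)\ge c\,m^2/(\log m)^2$, where $c>0$ is an absolute constant. These results concern the linear rate of convergence and do not describe superlinear convergence.

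## 1 Introduction

When the GMRES method [11] is applied to a nonsingular system $Ax=b$ with initial residual $r^0=v$, its $k$th residual $r^k$ is the shortest vector in $v+AK_k(A,v)$, where $K_k(A,v)=\mathrm{span}\{v,\dots,A^{k-1}v\}$. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The sharp bound on $\|r^k\|/\|r^0\|$ is

$$\psi_k(A)=\max_{\|u\|=1}\ \min_{p\in\mathcal P_k}\|p(A)u\|. \tag{1}$$

For a normal matrix $B$ this bound is determined by the eigenvalues [4, 8]:

$$\psi_k(B)=\min_{p\in\mathcal P_k}\ \max_i|p(\lambda_i(B))|. \tag{2}$$

For non-normal matrices there is no such formula [5, 6].

Greenbaum and Strakoš [6] suggested a way to use (2) nevertheless. Call a nonsingular matrix $B$ *equivalent* to $A$ at $v$ if

$$BK_k(B,v)=AK_k(A,v)\quad\text{for all }k.$$

The two matrices then produce the same residuals from $v$. If $B$ is normal, (2) bounds these residuals by eigenvalues alone. It is proved in [6] that an equivalent unitary matrix always exists, and that a Hermitian positive definite one exists when zero is outside the field of values of $A$.

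The bound obtained in this way is useful only if $B$ converges quickly for *all* initial vectors, and equivalence at one vector does not ensure this. The difficulty is raised at the end of [6] for one strongly non-normal example whose field of values contains the origin. Experiments indicated that some equivalent normal matrices typically converge about as fast as that example, and the authors asked how this could be shown a priori.

Later work has concentrated on the families introduced in [6]. Knizhnerman [9] estimated the spectral gap of an equivalent unitary operator and the condition number of an equivalent positive definite one, in particular when zero is outside the field of values. Liesen [10] derived a posteriori residual bounds from the largest gap. Duintjer Tebbens, Meurant, Sadok and Strakoš [2] characterized the equivalent unitary matrices, and Carpentieri [1] identified one with the largest gap.

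Here we ask a question about the whole equivalence class. *If GMRES converges quickly for $A$, for whatever reason, must the class contain a normal matrix for which it converges almost as quickly?* To measure speed, we use

$$m(A)=\min\{k:\ \psi_k(A)\le 1/2\}.$$

Restarting can only increase the residual norm, so

$$\|r^{j+k}\|\le\psi_k(A)\|r^j\|,\qquad \psi_k(A)\le 2^{-\lfloor k/m(A)\rfloor}. \tag{3}$$

We prove that, for every nonsingular $A$,

$$m(A)\ \le\ \max_{v\ne0}\ \min\{m(B):\ B\text{ normal and equivalent to }A\text{ at }v\}\ \le\ 25\,m(A). \tag{4}$$

We know of no earlier bound of this kind. In this measure, then, the approach of [6] loses at most a constant factor, whatever the order, the eigenvectors or the field of values of $A$.

The matrices that achieve (4) lie outside the families used in [6]. Hermitian matrices cannot serve in general. A nonsingular Hermitian matrix cannot stagnate for the first two steps, since $v^*B^2v>0$, whereas the cyclic shift of order 3 can. Unitary matrices cannot serve either, since we show that even the best of them may need nearly $m(A)^2$ steps.

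We use instead *shifted* unitary matrices $U-\zeta I$, with $1-\zeta$ of order $1/m$, where $m=m(A)$. The spectrum of $U$ will have a gap of width about $1/m$ around the point $1$. Seen from the center of the circle, such a gap gives a convergence rate of order $1/m^2$. Seen from the nearby point $\zeta$, it gives a rate of order $1/m$. GMRES for shifted unitary matrices was studied, as an algorithm, by Jagels and Reichel [7].

All norms are 2-norms, arithmetic is exact, and matrices are complex unless stated otherwise. In section 2 we show that every equivalence class contains a matrix $U-\zeta I$ for each $\zeta\in[0,1)$. In section 3 we locate its eigenvalues and prove (4). Section 4 contains the lower bound for unitary matrices, and section 5 lists open questions.

## 2 Shifted Unitary Matrices that Generate the Same Krylov Residual Spaces

Let $A$ have order $n$ and let $\|v\|=1$. We assume that $v,Av,\dots,A^{n-1}v$ are linearly independent. If they are not, we carry out the construction on the invariant subspace that they span and put $U=-I$ on its orthogonal complement. The results of sections 2 and 3 are unaffected. Write $f_k=\|r^k\|$ and $s_k=f_k/f_{k-1}$, so that

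$$1=f_0\ge f_1\ge\dots\ge f_{n-1}>0,\qquad f_k=0\ \ (k\ge n). \tag{5}$$

It is enough to reproduce these numbers, by the following known observation (see [5]).

**Lemma 1.** Suppose a nonsingular matrix $C$ of order $n$ and a unit vector $u$ produce the residual norms (5). Then there is a unitary $Z$ such that $ZCZ^*$ is equivalent to $A$ at $v$. If $A,v,C,u$ are real, $Z$ can be taken real.

**Proof:** Choose orthonormal vectors $w^1,\dots,w^n$ such that the first $k$ span $AK_k(A,v)$ and $(w^k)^*v\ge0$, for each $k$. Then $v=\sum_k(f_{k-1}^2-f_k^2)^{1/2}w^k$. The vector $u$ has the same coordinates in the corresponding basis for $C$. Let $Z$ map that basis to $w^1,\dots,w^n$. Then $Zu=v$, and $Z$ maps $CK_k(C,u)$ onto $AK_k(A,v)$. □

We next recall the classical relation between orthogonal Hessenberg matrices and the Szegő recurrence [3, 12]. Denote the coordinate vectors by $e_0,\dots,e_{n-1}$. Given $a_0,\dots,a_{n-2}\in(-1,1)$, put $\rho_k=(1-a_k^2)^{1/2}$ and $g_0=e_0$, and define a matrix $Q$ by

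$$Qe_k=\rho_ke_{k+1}-a_kg_k,\qquad g_{k+1}=a_ke_{k+1}+\rho_kg_k\qquad(0\le k\le n-2),$$

and $Qe_{n-1}=-g_{n-1}$. Each step rotates the orthonormal pair $e_{k+1},g_k$, so $Q$ is real orthogonal. Define polynomials by $\varphi_0=\tilde\varphi_0=1$ and

$$\rho_k\varphi_{k+1}=z\varphi_k+a_k\tilde\varphi_k,\qquad \rho_k\tilde\varphi_{k+1}=\tilde\varphi_k+a_kz\varphi_k. \tag{6}$$

By induction, $\varphi_k$ has degree $k$, $\varphi_k(Q)e_0=e_k$ and $\tilde\varphi_k(Q)e_0=g_k$. Hence $e_0$ is cyclic for $Q$ and is annihilated by $\chi(Q)$, where

$$\chi=\tilde\varphi_{n-1}+z\varphi_{n-1}.$$

Every eigenvalue of $Q$ is therefore a zero of $\chi$.

It is convenient to put

$$y=\frac{1-z}{1+z},\qquad S_k=\tilde\varphi_k+\varphi_k,\qquad F_k=\frac{\tilde\varphi_k-\varphi_k}{S_k},\qquad \mu_k=\frac{1-a_k}{1+a_k}.$$

The $\mu_k$ can be any positive numbers. At a point $z\ne-1$ where $S_k\neq0$, we have

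$$\tilde\varphi_k+z\varphi_k=S_k\,\frac{1+yF_k}{1+y},\qquad \tilde\varphi_k-z\varphi_k=S_k\,\frac{F_k+y}{1+y}. \tag{7}$$

If also $1+yF_k\ne0$, then adding and subtracting the equations (6) shows that $S_{k+1}\neq0$ and

$$F_{k+1}=\mu_k\,\frac{F_k+y}{1+yF_k},\qquad F_0=0. \tag{8}$$

**Theorem 1.** Let $0<\epsilon\le1$ and $\zeta=(1-\epsilon)/(1+\epsilon)$. There is a unitary matrix $U$ such that $U-\zeta I$ is equivalent to $A$ at $v$. If $A$ and $v$ are real, so is $U$.

**Proof:** The function

$$\sigma(\omega)=\frac{(1+\epsilon)^2\,\omega}{(\omega+\epsilon)(1+\epsilon\omega)}$$

is continuous on $[0,1]$, with $\sigma(0)=0$ and $\sigma(1)=1$. Put $\omega_0=0$. For $1\le k\le n-1$, choose $\omega_k\in(0,1]$ with $\sigma(\omega_k)=s_k^2$. Define $Q$ by the parameters

$$\mu_k=\omega_{k+1}\,\frac{1+\epsilon\omega_k}{\omega_k+\epsilon},\qquad 0\le k\le n-2. \tag{9}$$

At $z=\zeta$ we have $y=\epsilon$, so (8) gives $S_k(\zeta)\ne0$ and $F_k(\zeta)=\omega_k$ for all $k$.

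The squared $k$th residual norm for $Q-\zeta I$ and $e_0$ is the minimum of $\|q(Q)e_0\|^2$ over polynomials $q$ of degree at most $k$ with $q(\zeta)=1$. For $k\le n-1$, expand $q$ in the $\varphi_j$. The Cauchy–Schwarz inequality shows that the minimum is $1/\kappa_k$, where $\kappa_k=\sum_{j\le k}\varphi_j(\zeta)^2$.

From (6) we have $\tilde\varphi_{k+1}^2-\varphi_{k+1}^2=\tilde\varphi_k^2-z^2\varphi_k^2$. It follows by induction that, at $z=\zeta$,

$$\tilde\varphi_k^2-\zeta^2\varphi_k^2=(1-\zeta^2)\kappa_k,\qquad \tilde\varphi_k^2-\varphi_k^2=(1-\zeta^2)\kappa_{k-1}.$$

The second left-hand side is $S_k^2\omega_k$. By (7), the first is $S_k^2(1+\epsilon\omega_k)(\omega_k+\epsilon)/(1+\epsilon)^2$. Hence $\kappa_{k-1}/\kappa_k=\sigma(\omega_k)=s_k^2$.

Thus $Q-\zeta I$, which is nonsingular because $\zeta<1$, produces the norms (5). Take $U=ZQZ^*$, with $Z$ from Lemma 1. □

The matrix $Q$ depends only on $\epsilon$ and the numbers (5), and any sequence of the form (5) can be used. For $\zeta=0$ it is the known unitary representative with nonnegative Schur parameters [1, 9].

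## 3 Eigenvalues of the Equivalent Matrices

The eigenvalues of $Q$ will be controlled by one number. Let $\tau\ge1$ satisfy

$$\sum_{j=0}^k\frac{f_k^2}{f_j^2}\le\tau,\qquad 0\le k\le n-1. \tag{10}$$

If $\ell$ is a positive integer such that

$$f_{j+\ell}\le f_j/2\quad\text{for all }j\ge0, \tag{11}$$

then we can take $\tau=\ell(1+\frac14+\frac1{16}+\cdots)=4\ell/3$. By (3), condition (11) holds with $\ell=m(A)$, whatever the vector $v$.

### 3.1 A Gap in the Spectrum

Gaps for unitary Hessenberg matrices are commonly found by following the phase of the Szegő recurrence around the unit circle; see [1, 12]. In our case the individual parameters (9) may be very large or very small. After a suitable scaling, however, the recurrence is controlled by the residual ratios $s_k^2$ alone.

**Theorem 2.** Suppose $t_0,H>0$ satisfy $t_0H<1$ and

$$\frac{t_0}{\epsilon}+(\tau-1)\,\frac{t_0(1+H^2)}{1-t_0H}\le H. \tag{12}$$

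Then the matrix $U$ constructed in Theorem 1 has no eigenvalue $e^{i\theta}$ with $|\theta|\le2\arctan t_0$.

**Proof:** The case $n=1$ is trivial, since then $Q=-1$. Let $n\geq 2$. As $Q$ is real, it suffices to consider $z=e^{i\theta}$ with $t=\tan(\theta/2)\in[0,t_0]$. Then $y=-it$. Put

$$G=\frac{t(1+H^2)}{1-tH},\qquad \beta_k=\sum_{j<k}\frac{f_k^2}{f_j^2}.$$

We have $\beta_0=0$, $\beta_k=s_k^2(\beta_{k-1}+1)$ and $\beta_k\le\tau-1$. We claim that, for $1\le k\le n-1$,

$$S_k(z)\neq0,\qquad F_k(z)=-i\omega_kh_k,\qquad 0\le h_k-t/\epsilon\le G\beta_{k-1}. \tag{13}$$

For $k=1$ this holds with $h_1=t/\epsilon$, by (8) and (9). Whenever (13) holds, (12) gives $h_k\le H$, and so

$$1+yF_k=1-t\omega_kh_k>0. \tag{14}$$

Assume (13) for some $k\le n-2$, and write $h=h_k$ and $\xi=h-t/\epsilon\ge0$. By (8), (9) and (14), we have $S_{k+1}(z)\ne0$ and $F_{k+1}(z)=-i\omega_{k+1}h_{k+1}$, where $h_{k+1}=R(\omega_k)$ and

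$$R(\omega)=\frac{(1+\epsilon\omega)(\omega h+t)}{(\omega+\epsilon)(1-t\omega h)}.$$

Expanding the products verifies the identity

$$\epsilon(1+\epsilon\omega)(\omega h+t)-t(\omega+\epsilon)(1-t\omega h)=\omega\left[\epsilon\xi+\epsilon^2(\omega h+t)+t^2h(\omega+\epsilon)\right].$$

Therefore $R(\omega)-t/\epsilon=\sigma(\omega)\Phi(\omega)$, with

$$\Phi(\omega)=\frac{(1+\epsilon\omega)\left[\xi+\epsilon(\omega h+t)+t^2h(\omega+\epsilon)/\epsilon\right]}{(1+\epsilon)^2(1-t\omega h)}.$$

Since $th<1$, the function $\Phi$ is nonnegative and nondecreasing on $[0,1]$. Since $\sigma(1)=1$,

$$\Phi(1)=\frac{h+t}{1-th}-\frac t\epsilon=\xi+\frac{t(1+h^2)}{1-th}\le\xi+G.$$

Using $\sigma(\omega_k)=s_k^2$, we obtain

$$0\le h_{k+1}-t/\epsilon\le s_k^2(\xi+G)\le Gs_k^2(\beta_{k-1}+1)=G\beta_k.$$

This proves (13) by induction. Finally, (7) and (14) with $k=n-1$ show that $\chi(z)\neq0$. □

To turn the gap into a convergence bound, we use the classical polynomials associated with a circular arc (compare [7, 10]).

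**Lemma 2.** Let $\Gamma=\{e^{i\theta}-\zeta:\ 2\arctan t_0\le|\theta|\le\pi\}$. Then

$$\min_{p\in\mathcal P_k}\max_\Gamma|p|\le2\gamma^k,\qquad \gamma=\frac{1+\epsilon}{\sqrt{1+t_0^2}+\sqrt{t_0^2+\epsilon^2}}.$$

**Proof:** Let $\alpha=(1+t_0^2)^{1/2}$ and let $T_k$ be the Chebyshev polynomial. The function

$$q(z)=z^{k/2}\,T_k\!\left(\alpha\,\frac{z^{1/2}+z^{-1/2}}2\right)$$

is a polynomial in $z$ of degree at most $k$. If $e^{i\theta}-\zeta\in\Gamma$, then $|\alpha\cos(\theta/2)|\le1$, so $|q(e^{i\theta})|\le1$.

We also have $2q=(X+Y)^k+(X-Y)^k$, where $X=\alpha(1+z)/2$ and $Y^2=X^2-z$. At $z=\zeta$,

$$X=\frac{\alpha}{1+\epsilon},\qquad Y=\frac{\sqrt{t_0^2+\epsilon^2}}{1+\epsilon}\le X.$$

Hence $q(\zeta)\ge\gamma^{-k}/2$. Take $p(z)=q(z+\zeta)/q(\zeta)$. □

### 3.2 Equivalent Normal Matrices

We now choose the shift so that its distance from the circle is comparable to the width of the gap.

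**Theorem 3.** Let $A$ be nonsingular, let $v$ be a unit vector, and let $\tau$ satisfy (10). Put

$$\epsilon=\frac1{5\tau-2},\qquad \Gamma_\tau=\left\{e^{i\theta}-\frac{1-\epsilon}{1+\epsilon}:\ 2\arctan\epsilon\le|\theta|\le\pi\right\}.$$

There is a normal matrix $B$, equivalent to $A$ at $v$, whose eigenvalues lie on $\Gamma_\tau$. For all $k$,

$$\psi_k(B)\le\min_{p\in\mathcal P_k}\max_{\Gamma_\tau}|p|\le2\exp\left(-\frac k{13\tau}\right). \tag{15}$$

If (11) holds and $\tau=4\ell/3$, then $m(B)\le25\ell$. In particular, the choice $\ell=m(A)$ gives $m(B)\le25\,m(A)$. If $A$ and $v$ are real, so is $B$.

**Proof:** Let $B=U-\zeta I$ be the matrix of Theorem 1, and take $t_0=\epsilon$ and $H=2$. Then $t_0H\le2/3$, and the left side of (12) is

$$1+\frac{5(\tau-1)}{5\tau-4}\le2.$$

By Theorem 2, the eigenvalues of $B$ lie on $\Gamma_\tau$. In Lemma 2 we have

$$\gamma\le\frac{1+\epsilon}{1+\sqrt2\,\epsilon}=1-\frac{\sqrt2-1}{5\tau-2+\sqrt2}\le1-\frac1{13\tau},$$

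which gives (15). For $\tau=4\ell/3$ and $k=25\ell$, the right side of (15) is $2e^{-75/52}<1/2$. □

This proves the second inequality in (4). For the first, choose $v$ with $f_{m(A)-1}>1/2$. Every matrix $B$ equivalent to $A$ at $v$ then has $m(B)\ge m(A)$.

Theorem 3 also gives a statement about each class separately. By (3), condition (11) holds with $\ell=m(C)$ for *every* matrix $C$ equivalent to $A$ at $v$. So each class contains a normal matrix whose value of $m$ is within a factor 25 of the smallest in the class, non-normal members included.

As an illustration, consider the example of [6] mentioned in section 1. It is the direct sum of a 2 by 2 block, with eigenvalues 20 and 10 and nearly parallel eigenvectors, and a diagonal matrix with entries in $[1,5]$. The polynomial

$$(1-z/20)(1-z/10)(1-z/3)^2$$

annihilates the block and is at most $4/9$ in modulus on $[1,5]$. Thus $m(A)\le4$, and for every $v$ there is an equivalent normal matrix with eigenvalues on the fixed arc $\Gamma_{16/3}$. The resulting bound is uniform in $v$, in the order of the matrix and in the conditioning of the eigenvectors. Its constant is too large to be informative at the order 19 used in [6].

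### 3.3 Equivalent Unitary Matrices

Without the shift, the same argument gives a quadratic bound.

**Theorem 4.** Let $A$ be nonsingular, let $v$ be a unit vector, and let $\tau$ satisfy (10). There is a unitary matrix $U$, equivalent to $A$ at $v$, such that

$$\psi_k(U)\le2\exp\left(-\frac k{10\tau^2}\right)\quad\text{for all }k,\qquad m(U)\le25\,m(A)^2.$$

**Proof:** Take $\epsilon=1$, so that $\zeta=0$, and take $t_0=1/(2\tau)$ and $H=1$. The left side of (12) is

$$\frac1{2\tau}+\frac{2\tau-2}{2\tau-1}\le1.$$

In Lemma 2 we have $-\log\gamma=\frac12\log(1+t_0^2)\ge1/(8\tau^2+2)\ge1/(10\tau^2)$, which proves the first bound. Here $U$ does not depend on $\tau$, so we may put $\tau=4m(A)/3$ and $k=25\,m(A)^2$. The bound becomes $2e^{-45/32}<1/2$. □

## 4 Unitary Matrices Alone Cannot Account for the Convergence Rate

One might hope to improve Theorem 4 by choosing a different unitary matrix, or by using all of its eigenvalues instead of a single gap. We show that at most two logarithmic factors can be gained in general.

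The idea is to prescribe periods of stagnation of many different prime lengths. Each period forces the spectrum to contain, approximately, a regular polygon. The polygons can be rotated independently, but no choice of rotations makes their union easy for GMRES.

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. Let $p_1<\dots<p_P$ be the primes not exceeding $M$, and let $n$ be their sum. By the prime number theorem,

$$P\sim\frac M{\log M},\qquad n\sim\frac{M^2}{2\log M}. \tag{16}$$

**Lemma 3.** Let $M$ be sufficiently large, and let $c_p$ be any numbers of modulus one. Among the $n$ zeros of $\prod_{p\le M}(z^p-c_p)$, the product being over primes, there are $N\ge n/2$ zeros $\lambda_1,\dots,\lambda_N$ with

$$\prod_{i<j}|\lambda_i-\lambda_j|\ge e^{-CM^2}.$$

**Proof:** Let $\Lambda_p$ be the regular polygon formed by the zeros of $z^p-c_p$. Let $\Lambda$ be the disjoint union of these polygons, so that coinciding vertices count as different elements. Put

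$$r=\lceil\log_2M\rceil,\qquad \delta=M^{-2r-1}.$$

Two vertices of the same polygon are at distance at least $4/M>2\delta$. Let $\Lambda'$ be a maximal subset of $\Lambda$ whose mutual distances are at least $\delta$, and let $E=\Lambda\setminus\Lambda'$.

We first show that $|E|<2P$. For each $x\in E$ choose a partner $x'\in\Lambda'$ with $|x-x'|<\delta$. It lies on a different polygon. Form a multigraph whose nodes are the primes, with one edge for each pair $\{x,x'\}$, joining the two polygons involved.

Suppose this graph has a cycle of length $j\le2r$, through distinct primes $q_1,\dots,q_j$. The two edges of the cycle that meet at $q_i$ use vertices of $\Lambda_{q_i}$ whose arguments differ by $2\pi k_i/q_i$, for an integer $k_i$. Crossing an edge changes the argument by less than $\pi\delta/2$. Going once around the cycle, we find that $\sum_ik_i/q_i$ is within $j\delta/4<M^{-2r}$ of an integer.

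This sum has denominator at most $q_1\cdots q_j\le M^{2r}$, so it is an integer. The $q_i$ are distinct primes, so $q_i$ divides $k_i$ for each $i$. Thus the two edges at $q_i$ use the same vertex of $\Lambda_{q_i}$, for every $i$. This is impossible, because each edge contains an element of $E$ that belongs to no other edge. Hence there is no cycle of length at most $2r$.

If there were $2P$ or more edges, repeatedly deleting nodes of degree at most two would leave a nonempty subgraph with all degrees at least three. From one of its nodes there would be at least $3\cdot2^{r-1}>M$ paths of length $r$. Their endpoints would be distinct, as there are no short cycles. This contradicts $P\le M$. Therefore $|E|<2P$, and by (16) we have $N=|\Lambda'|\ge n/2$.

We now estimate the product. Let $d(x,y)=\max(|x-y|,\delta)$. For $Y\subseteq\Lambda$, let $V(Y)$ be the product of $d(x,y)$ over all unordered pairs of distinct elements of $Y$. The product in the lemma is $V(\Lambda')$, and

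$$V(\Lambda')=V(\Lambda)\,V(E)\Big/\prod_{x\in E}\ \prod_{y\in\Lambda\setminus\{x\}}d(x,y). \tag{17}$$

We bound the three factors in turn.

(i) The pairs within $\Lambda_p$ contribute $p^{p/2}\ge1$ to $V(\Lambda)$. If $p\ne q$, the ratios $y/x$, with $x\in\Lambda_p$ and $y\in\Lambda_q$, run once through the vertices of a regular $pq$-gon. Let $e^{i\phi}$ be the vertex nearest to 1, so that $|\phi|\le\pi/(pq)$. The product of the distances from 1 to the other vertices is

$$\left|\frac{\sin(pq\phi/2)}{\sin(\phi/2)}\right|\ge1,$$

with the value $pq$ if $\phi=0$. So each pair of polygons contributes at least $\delta$, and $V(\Lambda)\ge\delta^{P^2/2}$.

(ii) Since $|E|<2P$, we have $V(E)\ge\delta^{2P^2}$.

(iii) Let $x\in\Lambda_p$. The other vertices of $\Lambda_p$ contribute $p\le M$ to the inner product in (17). Consider another polygon $\Lambda_q$. If none of its vertices is within $\delta$ of $x$, it contributes $|x^q-c_q|\le2$. Otherwise exactly one vertex $y_0$ is, and it contributes $\delta\left|\sum_{i<q}x^iy_0^{q-1-i}\right|\le\delta q\le2$. The denominator in (17) is thus at most $(2^PM)^{2P}$.

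Altogether,

$$\log V(\Lambda')\ge-\tfrac52P^2\log(1/\delta)-2P(P\log2+\log M).$$

Since $\log(1/\delta)\le C(\log M)^2$, the lemma follows from (16). □

**Theorem 5.** There are absolute constants $c,C>0$ with the following property. For every sufficiently large integer $m$, there are a real normal matrix $A$, of some order $n$, with $m(A)\le m$, and a real vector $v$, such that every unitary matrix $U$ equivalent to $A$ at $v$ satisfies

$$m(U)\ge\frac{c\,m^2}{(\log m)^2}. \tag{18}$$

Moreover, fix any such $U$, and let $r^0$ be uniformly distributed on the unit sphere of $\mathbf C^n$. With probability at least $1-n^{-2}$, the GMRES residuals for $U$ and $r^0$ satisfy

$$\|r^k\|\ge m^{-C}\quad\text{for all }k\le\frac{c\,m^2}{\log m}. \tag{19}$$

**Proof:** Let $M=\lfloor m/25\rfloor$, let $n$ be as in (16), and let $0<\eta\le1/2$. Define a sequence (5) by putting $s_k=\eta$ for

$$k=p_1,\quad p_1+p_2,\quad\dots,\quad p_1+\dots+p_{P-1},$$

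and $s_k=1$ for all other $k<n$. Then (11) holds with $\ell=M$. Let $A=Q-\zeta I$ be constructed from this sequence as in Theorem 3, with $\tau=4M/3$, and let $v=e_0$. Then $A$ is real and normal, it produces the prescribed residual norms, and $m(A)\le25M\le m$.

Let $U$ be any unitary matrix. The map $p(z)\mapsto z^k\overline{p(1/\bar z)}$ takes $\mathcal P_k$ onto the monic polynomials of degree $k$ and preserves the modulus on the unit circle. Hence the $k$th residual norm for $U$ and a vector $u$ is

$$\min_{p\in\mathcal P_k}\|p(U)u\|=\mathrm{dist}\big(U^ku,\ K_k(U,u)\big). \tag{20}$$

Suppose now that $U$ is equivalent to $A$ at $v$. By (20), the Arnoldi process started from $v$ reduces $U$ to a unitary Hessenberg matrix with subdiagonal entries $s_1,\dots,s_{n-1}$.

Any sequence of such Hessenberg matrices with $\eta\to0$ has a convergent subsequence. The limit is unitary and block triangular, hence block diagonal, with blocks of orders $p_1,\dots,p_P$. The subdiagonal entries of each block equal 1, so the block is a cyclic shift with a corner entry of modulus one. The limit therefore has a characteristic polynomial of the form in Lemma 3.

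Eigenvalues depend continuously on the matrix. We can therefore fix $\eta$ so small, depending on $M$, that *every* equivalent unitary matrix $U$ has $N\ge n/2$ eigenvalues $\lambda_1,\dots,\lambda_N$ with

$$\prod_{i<j}|\lambda_i-\lambda_j|\ge e^{-CM^2}, \tag{21}$$

where $C$ is twice the constant of Lemma 3.

Let $u_1,\dots,u_n$ be the coordinates of the random vector $r^0$ in an orthonormal eigenvector basis of $U$, with the first $N$ corresponding to the eigenvalues in (21). For $0\le x\le 1$, the probability that $|u_i|^2<x$ is $1-(1-x)^{n-1}\le nx$. So with probability at least $1-n^{-2}$ we have $|u_i|\ge n^{-2}$ for all $i$. Assume that this is so.

By (20), the Gram determinant of $r^0,Ur^0,\dots,U^{N-1}r^0$ is $\prod_{j<N}\|r^j\|^2$. Keeping one term of its Cauchy–Binet expansion, and using (21) and (16), we get

$$\prod_{j<N}\|r^j\|\ \ge\ \prod_{i\le N}|u_i|\ \prod_{i<j\le N}|\lambda_i-\lambda_j|\ \ge\ n^{-2n}e^{-CM^2}\ \ge\ e^{-C'M^2},$$

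with $C'$ absolute. The residual norms are nonincreasing and at most 1. For $k\le n/4$, the left side is therefore at most $\|r^k\|^{N-k}\le\|r^k\|^{n/4}$. It follows that

$$\|r^k\|\ge e^{-4C'M^2/n}\ge m^{-C}.$$

By (16), this proves (19).

Finally, take $k=\lfloor n/4\rfloor$. By (3),

$$m^{-C}\le\psi_k(U)\le2^{-\lfloor k/m(U)\rfloor}.$$

Hence $k/m(U)\le1+C\log_2m$, which gives (18). □

By (3), the matrix $A$ of Theorem 5 reduces every residual by the factor $m^{-C}$ in $O(m\log m)$ steps. Each of its unitary equivalents needs at least a multiple of $m^2/\log m$ steps to do so, even for a typical initial vector. Since $A$ is itself normal, the loss is not caused by non-normality. It comes from placing the eigenvalues on a circle centered at the origin.

## 5 Conclusions and Open Questions

We have shown that every GMRES run is reproduced exactly by a normal matrix whose eigenvalues account for the worst-case linear rate of the original matrix, in the sense of (4). This gives an a priori result of the kind sought at the end of [6], for all nonsingular matrices. If only unitary matrices are allowed, the largest necessary value of $m(U)$, over problems with $m(A)\le m$, lies between $c\,m^2/(\log m)^2$ and $25m^2$ for large $m$.

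The construction uses the residual norms of $A$, or an upper bound for $m(A)$. It therefore does not by itself predict the convergence of a new problem. It shows that a normal matrix certifying that convergence always exists, and where to find one.

Three questions remain. We do not know the best constant in (4), and 25 is not claimed to be optimal. We do not know whether the logarithmic factors in (18) can be removed. Finally, (15) says that $B$ reduces the residual by a factor $\vartheta$ within $O(m(A)\log(2/\vartheta))$ steps, whereas $A$ may do much better if its convergence accelerates. We have not determined whether an equivalent normal matrix, with eigenvalues on some more general set, can always reproduce this acceleration as well.

## References

[1] B. Carpentieri, "Optimality and Information Limits of Liesen's Spectral-Gap Bounds for GMRES," arXiv:2612.14097, 2026.

[2] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, "On Investigating GMRES Convergence Using Unitary Matrices," Lin. Alg. Appl. 450 (2014), pp. 83–107.

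[3] W. B. Gragg, "Positive Definite Toeplitz Matrices, the Arnoldi Process for Isometric Operators, and Gaussian Quadrature on the Unit Circle," J. Comput. Appl. Math. 46 (1993), pp. 183–198.

[4] A. Greenbaum and L. Gurvits, "Max-Min Properties of Matrix Factor Norms," SIAM J. Sci. Comput. 15 (1994), pp. 348–358.

[5] A. Greenbaum, V. Pták, and Z. Strakoš, "Any Nonincreasing Convergence Curve is Possible for GMRES," SIAM J. Matrix Anal. Appl. 17 (1996), pp. 465–469.

[6] A. Greenbaum and Z. Strakoš, "Matrices that Generate the Same Krylov Residual Spaces," in *Recent Advances in Iterative Methods*, IMA Vol. Math. Appl. 60, Springer, New York, 1994, pp. 95–118.

[7] C. Jagels and L. Reichel, "A Fast Minimal Residual Algorithm for Shifted Unitary Matrices," Numer. Lin. Alg. Appl. 1 (1994), pp. 555–570.

[8] W. Joubert, "A Robust GMRES-Based Adaptive Polynomial Preconditioning Algorithm for Nonsymmetric Linear Systems," SIAM J. Sci. Comput. 15 (1994), pp. 427–439.

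[9] L. Knizhnerman, "On GMRES-Equivalent Bounded Operators," SIAM J. Matrix Anal. Appl. 22 (2000), pp. 195–212.

[10] J. Liesen, "Computable Convergence Bounds for GMRES," SIAM J. Matrix Anal. Appl. 21 (2000), pp. 882–903.

[11] Y. Saad and M. H. Schultz, "GMRES: A Generalized Minimal Residual Algorithm for Solving Nonsymmetric Linear Systems," SIAM J. Sci. Stat. Comput. 7 (1986), pp. 856–869.

[12] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, American Mathematical Society, Providence, RI, 2005.
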